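# Convergence of a Multiplicative Balancing Domain Decomposition with Corner Constraints in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With corner constraints only, the BDDC preconditioner and an earlier multiplicative balancing preconditioner use the same spaces and the same local problems. It is shown that in three dimensions their condition numbers can differ by a factor of $H/h$, up to logarithms. The setting is a scalar Dirichlet problem with a coefficient of bounded contrast, shape-regular substructures, and quasi-uniform linear elements. If some substructure floats, the condition number of BDDC is at least $cH/h$. The multiplicative method with counting weights has a bound $C(1+\log(H/h))^2$, uniform over a family of decompositions and over all coefficients of any given contrast, if and only if a local combinatorial condition on the corners holds. On a simple convex decomposition, the vertices alone give this bound with $C$ depending on the number $N$ of substructures, and a sparse set of additional corners removes the dependence. For the Laplacian on symmetrically meshed cubes with vertex constraints, the condition number is $\min\{H/h,\ N^{2/3}(H/h)^{1/2},\ N^2\}$ up to a factor $C(1+\log(H/h))^2$.

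**Keywords.** Iterative substructuring, BDDC, Balancing Domain Decomposition, corner constraints, multiplicative coarse correction, sign solvability

**AMS Subject Classification.** 65N55, 65F10, 65N30

## 1 Introduction

This paper determines what is lost in three dimensions when the coarse problem of a balancing method with corner constraints is applied additively instead of multiplicatively. We first reduce the multiplicative method to a quadratic problem with one unknown per corner and one per substructure. Its convergence can then be read off from the way the corners are shared.

Balancing Domain Decomposition (BDD) is due to Mandel [9]. Its coarse space contains the weighted constant of every floating substructure, and its condition number is $O(\log^2(H/h))$, cf., Mandel and Brezina [10]. Le Tallec, Mandel, and Vidrascu [7] gave a version with local problems fixed at corners and a coarse space of corner modes. The BDDC method of Dohrmann [2], analyzed by Mandel and Dohrmann [11], keeps these spaces when only corners are constrained. It obtains a sparser coarse matrix by making the coarse correction additive.

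In [11], the multiplicative corner method is regarded as a method for two dimensions, and the computations there show that the additive one deteriorates in three. The known upper bound is $C(H/h)(1+\log(H/h))^2$, cf., Klawonn, Widlund, and Dryja [5] and Mandel, Dohrmann, and Tezaur [12]. Later work has relied on edge or face averages. Klawonn and Rheinbach [4] impose such additional constraints by deflation or balancing. Dohrmann, Pierson, and Widlund [3] reduce the coarse solve to the vertices but keep averages as constraints. The selection of additional corners was studied by Šístek et al. [13]. We know of no earlier bound of lower order than $H/h$ for the spaces of [7] in three dimensions.

We show that the factor $H/h$ is not inherent in these spaces. A point constraint in three dimensions is so weak that the coarse basis functions on a floating substructure are nearly constant. Combinations of them may therefore imitate the BDD coarse space, and a multiplicative correction takes advantage of this. Whether such combinations exist for every coefficient is a question of sign solvability in the sense of Klee, Ladner, and Manber [6]. For example, on a simple convex decomposition, it is enough to constrain the vertices and three more points within a bounded number of edges of each substructure. The same three points can serve many substructures. Without any condition on signs, one corner inside each face and suitable weights reduce $H/h$ to $(H/h)^{1/2}$, and this exponent is sharp.

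These results compare two existing methods; we do not claim that the multiplicative one is cheaper than BDD. Large coefficient jumps and elasticity are not treated.

Section 2 recalls the two preconditioners in abstract form. Section 3 lists the assumptions and describes the coarse basis functions. Two-sided algebraic bounds are proved in Section 4, and the combinatorial criterion in Section 5. Section 6 treats specific decompositions, and Section 7 gives the rates for cubes.

## 2 Abstract additive and multiplicative preconditioners

Let $W$ be a finite-dimensional space with inner product $b$ and norm $\|\cdot\|$, and let $W=W_0\oplus W_\Delta$ be an orthogonal decomposition. Let $E$ be a projection of $W$ onto a subspace $V$. Denote by $E_0$ and $E_\Delta$ its restrictions to $W_0$ and $W_\Delta$, regarded as maps into $V$. Let $P_0$ be the orthogonal projection in $V$ onto the coarse space $V_0=EW_0$, assumed nonzero. The additive and multiplicative preconditioned operators on $V$ are

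$$T_a=E_0E_0^*+E_\Delta E_\Delta^*=EE^*,\qquad T_m=P_0+(I-P_0)E_\Delta E_\Delta^*(I-P_0).$$

Their condition numbers are denoted by $\kappa_a$ and $\kappa_m$. The following is the standard balancing argument [7, 9].

**Lemma 1** *It holds that*

$$\kappa_m=\max\Big\{1,\ \max_{0\ne z\in W_\Delta}\ \min_{\varphi\in W_0}\frac{\|E(z+\varphi)\|^2}{\|z\|^2}\Big\}.$$

**Proof.** On $V_0$, $T_m$ is the identity. Let $v\in V$ be orthogonal to $V_0$, and write $v=z+\varphi$ with $z\in W_\Delta$, $\varphi\in W_0$. Then

$$\|v\|^2=b(v,Ev)=b(v,Ez)\le\|E_\Delta^*v\|\,\|z\|\le\|E_\Delta^*v\|\,\|v\|.$$

Thus $\lambda_{\min}(T_m)=1$. The largest eigenvalue of the second term of $T_m$ is $\|(I-P_0)E_\Delta\|^2$. ∎

## 3 Formulation of the methods

### 3.1 Components and assumptions

Consider $-\operatorname{div}(\alpha\nabla u)=f$ in a Lipschitz polyhedron $\Omega\subset\mathbb R^3$, with $u=0$ on $\partial\Omega$ and $0<\alpha_0\le\alpha(x)\le\alpha_1$. The components of the methods are as follows.

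- A shape-regular, quasi-uniform coarse triangulation of size $H$ is given. Each substructure $\Omega_i$, $i=1,\dots,N$, is a connected Lipschitz union of a bounded number of coarse tetrahedra. The finite elements are continuous and linear on a shape-regular, quasi-uniform refinement with largest diameter $h$.

- A *face* of $\Omega_i$ is the union of the coarse triangles that it shares with one other substructure, or with $\partial\Omega$. A substructure is *floating* if it does not touch $\partial\Omega$. We assume that there is a floating substructure, and that every nonfloating one has a face on $\partial\Omega$.

- The *corners* are a chosen set of coarse nodes on the interface, not on $\partial\Omega$. Those on $\partial\Omega_i$ form the set $\mathcal C_i$. We assume that two substructures with a common face have a common corner if at least one of them floats.

- $W_i$ is the finite element space on $\Omega_i$, with zero values on $\partial\Omega$, and $\|v\|_i^2=b_i(v,v)=\int_{\Omega_i}\alpha|\nabla v|^2$. The space $W$ consists of all $w=(w_i)\in\prod W_i$ continuous at the corners. The form $b=\sum b_i$ is positive definite on $W$ by the preceding assumption. The subspace $V$ consists of the continuous discrete harmonic functions.

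- $W_\Delta$ consists of the functions that vanish at the corners. For a vector $u$ of corner values, $\Phi u\in W$ is the function of least energy with these values, and $W_0=\operatorname{range}\Phi$.

- $Ew$ is the discrete harmonic function with the following interface values. Inside a coarse triangle shared by $\Omega_i$ and $\Omega_j$, the value is $d_{ij}w_i+d_{ji}w_j$, where $d_{ij}+d_{ji}=1$ and $d_{ij}\ge d_0>0$. Inside a coarse edge, it is the mean of these expressions over the interface triangles around the edge. At a coarse node, it is the mean over the adjacent substructures. The choice $d_{ij}=1/2$ gives the usual *counting weights*.

With these components, $T_a$ is BDDC with corner constraints [11, Theorem 2], and $T_m$ is the method of [7].

Put

$$\tau=H/h,\qquad L=1+\log\tau .$$

The constants $c$, $C$, and those implied by $\lesssim$ and $\approx$, depend only on the regularity constants above, on $d_0$, and on $\alpha_0,\alpha_1$. We assume throughout that $\tau$ exceeds a sufficiently large constant of this kind. The Euclidean norm is $|\cdot|$.

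Let $m_i(v)$ be the mean of $v$ over $\Omega_i$ if $\Omega_i$ floats, and zero otherwise. Write $m(w)=(m_i(w_i))$. All vectors indexed by substructures are understood to vanish on the nonfloating ones.

We use two standard inequalities, cf., Toselli and Widlund [14, Section 4.6]. First, by an inverse inequality and the embedding $H^1\subset L^6$,

$$|v(x)-m_i(v)|^2\lesssim h^{-1}\|v\|_i^2,\qquad v\in W_i,\quad x\in\overline\Omega_i. \tag{1}$$

Second, let $X\subset\partial\Omega_i\cap\partial\Omega_j$ be an open coarse triangle, an open coarse edge, or a coarse node, where $i=j$ is allowed. For a finite element function $v$ on $\Omega_j$, let $\theta_Xv$ be discrete harmonic in $\Omega_i$, equal to $v$ at the nodes in $X$, and zero at the other boundary nodes. Then

$$\|\theta_Xv\|_i^2\lesssim L^2\big(\|v\|_j^2+H^{-2}\|v\|^2_{L^2(\Omega_j)}\big). \tag{2}$$

### 3.2 Capacities of the corners

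Define the matrix $A=(a_{ix})$, with a row for each floating substructure and a column for each corner, by

$$Au=m(\Phi u).$$

The next lemma shows that the entries $a_{ix}$, $x\in\mathcal C_i$, are positive. No discrete maximum principle is needed.

**Lemma 2** *For each floating $\Omega_i$ there are numbers $\gamma_{ix}\approx h$, $x\in\mathcal C_i$, with sum $\gamma_i$, such that $a_{ix}=\gamma_{ix}/\gamma_i$. The least energy of a function on $\Omega_i$ with zero corner values and mean $c_i$ is $\gamma_ic_i^2$. Moreover,*

$$\|\Phi u\|^2\approx h\,\beta(u),\qquad \beta(u)=\sum_{i=1}^N\sum_{x\in\mathcal C_i}\big(u_x-(Au)_i\big)^2. \tag{3}$$

**Proof.** Let $\Omega_i$ be floating. For $x\in\mathcal C_i$, define $g_x\in W_i$ of mean zero by

$$b_i(g_x,v)=v(x)-m_i(v)\qquad\forall v\in W_i,$$

and let $G=(b_i(g_x,g_y))_{x,y\in\mathcal C_i}$. From (1), and by testing with the nodal basis function at $x$,

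$$G_{xx}=\sup_{\|v\|_i=1}\big(v(x)-m_i(v)\big)^2\approx h^{-1}. \tag{4}$$

Fix a small $\varepsilon$ so that the balls $B(x,\varepsilon H)$ are disjoint and each meets $\Omega_i$ in a cone with apex $x$. We claim that

$$\int_{\Omega_i\setminus B(x,\varepsilon H)}|\nabla g_x|^2\lesssim (hL)^{-1}. \tag{5}$$

This follows by a cutoff argument of Caccioppoli type. There are at least $cL$ disjoint shells $S=\{y\in\Omega_i:\ r/2<|y-x|<4r\}$ with $(hH)^{1/2}\le r\le\varepsilon H/4$. On one of them, $\int_S|\nabla g_x|^2\lesssim(hL)^{-1}$. Let $\bar g$ be the mean of $g_x$ over this shell. Let $\eta$ be a radial cutoff, zero in $B(x,r)$ and one outside $B(x,2r)$, and let $v$ be the nodal interpolant of $\eta(g_x-\bar g)$.

Then $v=0$ on the elements meeting $B(x,r/2)$, and $v=g_x-\bar g$ on those meeting the exterior of $B(x,4r)$. The remaining elements lie in $\overline S$, and the energy of $v$ on them is $\lesssim(hL)^{-1}$ by the Poincaré inequality on $S$. Also, by the Sobolev inequality,

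$$|b_i(g_x,v)|=|m_i(v)|\lesssim H^{-1/2}\|g_x\|_i+|\bar g|\lesssim r^{-1/2}\|g_x\|_i\lesssim h^{-1}\tau^{-1/4}.$$

This proves (5).

From (4) and (5), $|G_{xy}|\lesssim h^{-1}L^{-1/2}$ for $x\ne y$. Hence $G^{-1}$ is spectrally equivalent to $hI$, and

$$\gamma_{ix}:=(G^{-1}\mathbf 1)_x=\big(1+O(L^{-1/2})\big)/G_{xx}\approx h. \tag{6}$$

The least energy of a function with corner values $u$ and mean $\mu$ is $(u-\mu\mathbf 1)^TG^{-1}(u-\mu\mathbf 1)$. Taking $u=0$ gives the second assertion. Minimizing in $\mu$ gives $a_{ix}=\gamma_{ix}/\gamma_i$ and the contribution of $\Omega_i$ to (3). For nonfloating $\Omega_i$, the equivalence $\|\Phi u\|_i^2\approx h\sum_{x\in\mathcal C_i}u_x^2$ follows from (1) and from comparison with a combination of nodal basis functions. ∎

We call $\gamma_{ix}$ the *capacity* of the corner $x$ in $\Omega_i$.

## 4 Algebraic condition number bounds

For a vector $m$ of substructure values, put $m_F=d_{ij}m_i+d_{ji}m_j$ on the face $F$ between $\Omega_i$ and $\Omega_j$, and $m_F=0$ on faces in $\partial\Omega$. Define

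$$q(m)=\sum_{i=1}^Nq_i(m),\qquad q_i(m)=\sum_{F,F'\subset\partial\Omega_i}(m_F-m_{F'})^2 .$$

**Theorem 3** *Under the assumptions of Section 3.1,*

$$\kappa_a\gtrsim\tau,\qquad \omega\lesssim\kappa_m\lesssim L^2\omega,$$

*where*

$$\omega=\max_{c\ne0}\ \min_u\ \frac{|c|^2+\beta(u)+\tau\,q(c+Au)}{|c|^2}. \tag{7}$$

**Remark 4** The choice $u=0$ gives $\omega\lesssim\tau$, the order known from [5]. On the other hand, $\beta(u)\lesssim|u|^2$, so solving $Au=-c$ shows that

$$|y|^2\le\Lambda\,|A^Ty|^2\quad\forall y\qquad\Longrightarrow\qquad\kappa_m\lesssim(1+\Lambda)L^2. \tag{8}$$

The proof below also shows that the local quantity $\omega_1$ of [11, Theorem 4], on which the theory of [7] is based as well, is always $\gtrsim\tau$. Thus (8) cannot be obtained from those bounds.

**Proof of Theorem 3.** We first show that for $w\in W$ and $m=m(w)$,

$$Hq(m)\lesssim\|Ew\|^2+\|w\|^2, \tag{9}$$

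$$\|Ew\|^2\lesssim L^2\big(\|w\|^2+Hq(m)\big). \tag{10}$$

Let $\ell_F$ be the mean over a disc of radius $cH$ in the middle of one coarse triangle of $F$. On an interior face, $\ell_F(Ew)=d_{ij}\ell_F(w_i)+d_{ji}\ell_F(w_j)$. The trace, Poincaré, and Friedrichs inequalities give

$$H|\ell_F(w_i)-m_i|^2\lesssim\|w_i\|_i^2,\qquad H|\ell_F(Ew)-\ell_{F'}(Ew)|^2\lesssim\|Ew\|_i^2$$

for faces $F,F'$ of $\Omega_i$. Summation yields (9).

For (10), regard $m$ as a piecewise constant function. The formula defining $E$ applies to all of $\prod W_i$, and (2) gives $\|E(w-m)\|^2\lesssim L^2\|w\|^2$. The function $Em$ has a constant nodal value $e_X$ on each coarse triangle, edge, or node $X\subset\partial\Omega_i$. For a fixed face $F$ of $\Omega_i$,

$$Em-m_F=\sum_X(e_X-m_F)\,\theta_X1\quad\text{in }\Omega_i.$$

If $X$ is a triangle or an edge, or if $X\subset\partial\Omega$, then $e_X$ is a mean of face values. Consecutive faces around an edge belong to a common substructure. Hence $(e_X-m_F)^2\lesssim\sum_jq_j(m)$, with the sum over the substructures touching $\Omega_i$. By (2), $\|\theta_X1\|_i^2\lesssim L^2H$.

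If $X$ is an interior coarse node, then $\|\theta_X1\|_i^2\lesssim h$. Two substructures with a common face either share a corner or have $m_j=m_k=0$. In both cases $h(m_j-m_k)^2\lesssim\|w_j\|_j^2+\|w_k\|_k^2$, by (1). The substructures around $X$ are connected through faces, so $h(e_X-m_F)^2\lesssim\sum_j\|w_j\|_j^2$, with the same range of $j$. This proves (10).

*Upper bound on $\kappa_m$.* Let $z\in W_\Delta$ and $c=m(z)$, so that $h|c|^2\lesssim\|z\|^2$ by Lemma 2. Take a minimizer $u$ in (7), or $u=0$ if $c=0$. Since $m(z+\Phi u)=c+Au$, (10) and (3) give

$$\|E(z+\Phi u)\|^2\lesssim L^2\big(\|z\|^2+h\beta(u)+Hq(c+Au)\big)\lesssim L^2\omega\|z\|^2 .$$

Now apply Lemma 1.

*Lower bound on $\kappa_m$.* Given $c$, choose $z\in W_\Delta$ with $m(z)=c$ and $\|z\|^2\approx h|c|^2$. By Lemma 1, there is $w=z+\Phi u$ with $\|Ew\|^2\le\kappa_m\|z\|^2$. The function $Ew$ has the corner values $u$, so $\|\Phi u\|\le\|Ew\|$. By (3) and (9),

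$$h\big(|c|^2+\beta(u)+\tau q(c+Au)\big)\lesssim\|z\|^2+\|Ew\|^2\lesssim\kappa_mh|c|^2 .$$

*Lower bound on $\kappa_a$.* Let $z\in W_\Delta$ be supported in one floating $\Omega_i$, with mean one and $\|z\|^2\lesssim h$. Let $\Omega_j$ follow $\Omega_i$ on a shortest path through faces to a nonfloating substructure. Then $\Omega_j$ has one face with value $d_{ij}$ and another with value zero, so $q(m(z))\ge d_0^2$. From (9), $\lambda_{\max}(T_a)\ge\|Ez\|^2/\|z\|^2\gtrsim\tau$.

Finally, let $\ell$ be the difference of the means over two discs inside one coarse interface triangle, with radii and separation of order $H$. Since $\ell$ annihilates constants, $\ell(Ew)^2\lesssim H^{-1}\|w\|^2$ for all $w\in W$. A smooth bump gives $v'\in V$ with $\ell(v')=1$ and $\|v'\|^2\lesssim H$. The Riesz representative $v\in V$ of $\ell$ therefore satisfies $\|E^*v\|^2\lesssim H^{-1}\lesssim\|v\|^2$, and $\lambda_{\min}(T_a)\lesssim1$. ∎

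## 5 A combinatorial criterion

A *signing* assigns $s_i\in\{-1,0,1\}$ to each substructure, with $s_i=0$ on the nonfloating ones. A corner is *neutral* if, among the substructures containing it, either both signs $\pm1$ occur or neither does.

The *sign radius* $\rho$ is the least integer $R\ge0$ with the following property: for every signing and every $i$, if all corners within distance $RH$ of $\Omega_i$ are neutral, then $s_i=0$. We put $\rho=\infty$ if there is no such $R$, that is, if some nonzero signing makes all corners neutral. The sign radius depends neither on the fine mesh nor on $\alpha$. The condition $\rho<\infty$ says that the incidence matrix of floating substructures and corners is an L-matrix [1, 6].

**Theorem 5** *Assume the setting of Section 3.1 with counting weights.*

*(a) If $\rho<\infty$, then $\kappa_m\le C(\rho)L^2$, where $C(\rho)$ does not otherwise depend on $N$.*

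*(b) There are $\alpha_0,\alpha_1$, depending only on the regularity constants, for which the following holds on every admissible mesh. If $\rho>R$ for an integer $R\ge2$, there is a coefficient $\alpha_0\le\alpha\le\alpha_1$ with*

$$\kappa_m\gtrsim\min\Big\{\frac{R^2}{\log^2R},\ \frac{\tau}{R^3}\Big\}.$$

*If $\rho=\infty$, there is such a coefficient with $\kappa_m\gtrsim\tau/N$.*

**Remark 6** Consider a family of decompositions with common regularity constants. Taking $\tau\approx R^5$ in (b), we see that $\kappa_m/L^2$ is bounded over the family, over all admissible meshes, and over all coefficients of any given contrast, if and only if the sign radii are bounded. For a single decomposition there is a dichotomy: the worst-case condition number is either $O(L^2)$ or at least of order $H/h$.

**Proof of Theorem 5.** (a) Let $a_0>0$ be a lower bound on the entries $a_{jx}$, $x\in\mathcal C_j$, from Lemma 2. Let $M$ bound the number of substructures at a corner, and put $Q=(M+1)/a_0$.

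Fix a vector $y$ and a floating $\Omega_i$. Let $\mathcal X$ be the set of corners within distance $\rho H$ of $\Omega_i$, and let $\nu\lesssim(1+\rho)^3$ be the number of floating substructures containing one of them. We claim that

$$|y_i|\le Q^{\nu+1}\delta,\qquad\delta=\max_{x\in\mathcal X}|(A^Ty)_x|. \tag{11}$$

Otherwise, choose $t_0>\delta$ with $Q^{\nu+1}t_0<|y_i|$. One of the intervals $(Q^kt_0,Q^{k+1}t_0]$, $k=0,\dots,\nu$, contains none of the $\nu$ numbers $|y_j|$. Call it $(t,Qt]$. Put $s_j=\operatorname{sign}y_j$ if $|y_j|>Qt$, and $s_j=0$ otherwise. Since $s_i\ne0$, some $x\in\mathcal X$ is not neutral. At this corner,

$$|(A^Ty)_x|\ge a_0Qt-Mt=t>\delta,$$

a contradiction. Squaring (11), summing over $i$, and using (8) proves (a).

(b) We proceed in three steps.

*Step 1: a pointwise bound.* We show that

$$m_i^2\lesssim q(m)\qquad\text{for all }m\text{ and }i, \tag{12}$$

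by the method of random paths, cf., [8, Chapter 2]. Fix a point inside a coarse tetrahedron of a floating $\Omega_i$. Almost every ray from this point avoids the coarse edges. It passes through substructures $i=i_0,i_1,\dots,i_k$, where $i_k$ is the first nonfloating one, and it enters each substructure a bounded number of times. For counting weights,

$$|m_{i_{l-1}}-m_{i_{l+1}}|\le2q_{i_l}(m)^{1/2}\quad(0<l<k),\qquad|m_{i_{k-1}}|\le2q_{i_k}(m)^{1/2},\qquad m_{i_k}=0.$$

Thus $|m_i|\lesssim\sum_jq_j(m)^{1/2}$, summed over the substructures met by the ray. There are $O((1+l)^2)$ substructures at distance between $lH$ and $(l+1)H$ from the point. A uniformly distributed ray meets each with probability $O((1+l)^{-2})$. Averaging over the rays and applying the Cauchy inequality gives (12).

*Step 2: choice of the coefficient.* Let a signing $s$ be given. We construct $\alpha$ such that

$$\sum_{i:\ x\in\mathcal C_i,\ s_i\ne0}s_i\gamma_{ix}=0\qquad\text{at every neutral corner }x. \tag{13}$$

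For floating $\Omega_i$ and $x\in\mathcal C_i$, put $\alpha=t_{ix}$ on $D=\Omega_i\cap B(x,\varepsilon H)$, and put $\alpha=1$ elsewhere. Here $t_{ix}\in[\alpha_0,\alpha_1]$ and $\alpha_0<1<\alpha_1$. Comparing both $v(x)$ and $m_i(v)$ with the mean of $v$ over $D$, we get

$$|v(x)-m_i(v)|\le C'\big((t_{ix}h)^{-1/2}+(\alpha_0H)^{-1/2}\big)\|v\|_i.$$

The nodal basis function at $x$ has energy at most $C't_{ix}h$. In both bounds $C'$ is independent of $\alpha$. By (4) and (6), for $\tau$ larger than a constant depending on $\alpha_0,\alpha_1$,

$$c_1t_{ix}h\le\gamma_{ix}\le C_1t_{ix}h,$$

with $c_1,C_1$ independent of $\alpha_0,\alpha_1$.

Fix $\alpha_0<1/(MC_1)$ and $\alpha_1>1/c_1$. The capacities depend continuously on the parameters. We have $\gamma_{ix}<h/M$ when $t_{ix}=\alpha_0$, and $\gamma_{ix}>h$ when $t_{ix}=\alpha_1$. By the Poincaré–Miranda theorem, the capacities can simultaneously be given any values in $[h/M,h]$. Choose $\gamma_{ix}=h/n_{ix}$, where $n_{ix}$ is the number of substructures $\Omega_j$ at $x$ with $s_j=s_i$. Then (13) holds.

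*Step 3: a test vector.* Since $\rho>R$, there are a signing $s$ and an index $k$ such that $s_k\ne0$ and all corners within distance $RH$ of $\Omega_k$ are neutral. Take $\alpha$ from Step 2. With $\mu=3R^{-1}\log R$, define

$$\chi_x=\max\big\{e^{-\mu\operatorname{dist}(x,\Omega_k)/H}-R^{-3},\ 0\big\},\qquad c_i=s_i(A\chi)_i .$$

The vector $\chi$ is supported on neutral corners, which belong to $O(R^3)$ substructures. On a floating $\Omega_i$ among these, the oscillation of $\chi$ is $\lesssim\mu\big((A\chi)_i+R^{-3}\big)$. Since $|c_k|\ge1/2$,

$$\sum_{i:\ s_i\ne0}\ \sum_{x\in\mathcal C_i}\big(\chi_x-(A\chi)_i\big)^2\lesssim\mu^2|c|^2. \tag{14}$$

For any $u$, the formula $a_{ix}=\gamma_{ix}/\gamma_i$ gives

$$\sum_i\gamma_ic_i(Au)_i=\sum_x\chi_xu_x\sum_is_i\gamma_{ix}-\sum_is_i\sum_{x\in\mathcal C_i}\gamma_{ix}\big(\chi_x-(A\chi)_i\big)\big(u_x-(Au)_i\big).$$

The first term vanishes by (13). By (14), the second is at most $Ch\mu|c|\beta(u)^{1/2}$ in absolute value. For $m=c+Au$, (12) gives $|\sum_i\gamma_ic_im_i|\lesssim hR^{3/2}|c|\,q(m)^{1/2}$. Subtracting, and using $\sum_i\gamma_ic_i^2\approx h|c|^2$, we obtain

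$$|c|^2\lesssim\mu^2\beta(u)+R^3q(c+Au).$$

Hence $\omega\gtrsim\min\{\mu^{-2},\tau R^{-3}\}$, and Theorem 3 applies.

If $\rho=\infty$, take a nonzero signing that makes all corners neutral, and $\chi\equiv1$. The same computation gives $|c|^2\lesssim Nq(c+Au)$ for all $u$. ∎

## 6 Condition number bounds for specific decompositions

### 6.1 Simple decompositions

A face-to-face decomposition into convex polyhedra is *simple* if every interior edge belongs to three substructures and every interior vertex to four. Voronoi decompositions with sites in general position are simple. Call an interior edge *marked* if each of its three faces has a corner in its relative interior.

**Theorem 7** *Assume the setting of Section 3.1 with counting weights, and let the corners include all interior vertices of the decomposition.*

*(a) If the decomposition is simple, or is a Cartesian grid of boxes, then $\kappa_m\le C(N)L^2$.*

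*(b) Let the decomposition be simple. Suppose that every floating substructure has a vertex joined to a marked edge by a path in $\Omega$ of at most $R$ edges. Then $\kappa_m\le C(R)L^2$, independently of $N$.*

**Remark 8** If the graph of interior vertices and the edges between them is connected, then $O(1+N/R)$ additional corners suffice in (b): mark one edge at each point of a maximal $R$-separated set of vertices. For fixed $R$, Theorem 3 gives $\kappa_a/\kappa_m\gtrsim\tau/L^2$, uniformly in $N$.

**Proof of Theorem 7.** (a) Let $s\ne0$ be a signing. Choose a linear height function that separates the vertices, and let $x$ be the highest vertex of any substructure with $s_i\ne0$. It is interior, because these substructures float. Every substructure at $x$ with $s_i\neq0$ has $x$ as its highest point.

In a Cartesian grid, only one of the eight boxes at $x$ has this property. At a vertex of a simple decomposition there are four edges, and the tangent cones of the four substructures are spanned by the four triples of edges. If two of the cones pointed downward, so would all four edges, and the cones could not cover $\mathbb R^3$.

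In both cases exactly one substructure at $x$ has a nonzero sign, so $x$ is not neutral. Thus $\rho<\infty$, hence $\rho\lesssim N$, and Theorem 5(a) applies.

(b) Suppose that all corners within distance $C(1+R)H$ of $\Omega_i$ are neutral. At the marked edge, the three face corners give $s_j=-s_k$ for each pair of its three substructures. All three signs are therefore zero. If the three signs at an edge vanish, neutrality at an interior endpoint forces the fourth sign there to vanish. The signs then vanish at every edge issuing from that endpoint. Following the path gives $s_i=0$. Thus $\rho\lesssim1+R$. ∎

For a particular coefficient and mesh, the vertices alone may give a bound independent of $N$. Consider the tiling by rhombic dodecahedra centered at the integer points with even coordinate sum. Four of them meet at each point of $(\mathbb Z+\frac12)^3$. Around each such point, cut out the regular tetrahedron whose vertices lie a quarter of the way along the four edges, and make it a separate cell. Intersect this tiling with $\Omega=(\frac18,n-\frac18)^3$, $n\ge4$.

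**Theorem 9** *For this decomposition, let $\alpha=1$, let the corners be the interior vertices, and use counting weights. Suppose that the mesh on the floating substructures is part of a mesh invariant under the symmetries of the tiling. Then $\kappa_m\le CL^2$, independently of $n$.*

**Proof.** By symmetry, the nonzero entries of $A$ are $1/4$ for a tetrahedron. For a truncated dodecahedron, they equal some $a'$ at its 24 new vertices and some $a''$ at its six old ones. By Lemma 2, $a',a''\gtrsim1$.

At the four vertices of a tetrahedron with value $y_0$ and neighboring values $y_1,\dots,y_4$, the components of $A^Ty$ are $y_0/4+a'\sum_{k\ne l}y_k$, $l=1,\dots,4$. They control all differences $y_k-y_l$, $1\le k,l\le4$. At an old vertex of a floating dodecahedron, the component of $A^Ty$ is $a''$ times the sum of six values. The eight surrounding tetrahedra control the differences of these six values.

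So every value on a dodecahedron, and then every value on a tetrahedron, is bounded by a fixed number of nearby components of $A^Ty$. Hence $|y|\lesssim|A^Ty|$, and (8) applies. ∎

### 6.2 One corner in every face

When the sign radius is large, a square root can still be gained by matching the weights to the capacities.

**Theorem 10** *Assume the setting of Section 3.1. Suppose that every face of a floating substructure contains a corner $x$ that belongs to just two substructures $\Omega_i,\Omega_j$. Put $d_{ij}=\gamma_{ix}/(\gamma_{ix}+\gamma_{jx})$ if both float, and $d_{ij}=1/2$ on all other faces. Then*

$$\kappa_m\lesssim\tau^{1/2}L^2 .$$

**Proof.** The weights are bounded below by Lemma 2. Equip the vectors of substructure values with the equivalent inner product $h^{-1}\sum_i\gamma_im_im_i'$. The adjoint of $A$ is then $(A^*m)_x=h^{-1}\sum_i\gamma_{ix}m_i$, summed over the floating substructures at $x$.

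If $x$ is the selected corner of $F$, the choice of weights gives $|m_F|\approx|(A^*m)_x|$. On all other faces $m_F=0$. Hence $q(m)\lesssim|A^*m|^2$.

Since also $\beta(u)\lesssim|u|^2$, the singular value decomposition of $A$ reduces the estimate of (7) to scalar problems. For a singular value $\sigma$,

$$\min_u\big(u^2+\tau\sigma^2(c+\sigma u)^2\big)=\frac{\tau\sigma^2}{1+\tau\sigma^4}\,c^2\le\tfrac12\tau^{1/2}c^2 .$$

Thus $\omega\lesssim\tau^{1/2}$, and Theorem 3 applies. ∎

## 7 Cubic substructures

We finally evaluate $\omega$ for cubes, the substructures used in the three-dimensional experiments of [11].

**Theorem 11** *Let a cube be divided into $N=n^3$ equal cubes, $n\ge3$. Let $\alpha=1$ and use counting weights. Suppose that all substructures have the same mesh, invariant under the symmetries of the cube. Then $\omega\lesssim\kappa_m\lesssim L^2\omega$, where*

*(a) $\omega\approx\min\{\tau,\ N^{2/3}\tau^{1/2},\ N^2\}$ if the corners are the interior vertices;*

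*(b) $\omega\approx\min\{\tau^{1/2},\ N^{2/3}\}$ if the centers of the interior faces are corners as well.*

**Remark 12** In case (b), the weights of Theorem 10 are the counting weights, by symmetry. The exponent $1/2$ in that theorem therefore cannot be lowered.

**Proof of Theorem 11.** By symmetry, the nonzero entries of $A$ equal $a_V$ at vertices and $a_F$ at face centers, with $8a_V+6a_F=1$. In case (a), $a_F=0$. In case (b), $a_V,a_F\approx1$ by Lemma 2. Let

$$|u|_*^2=8a_V\sum_{\text{vertices}}u_x^2+2a_F\sum_{\text{face centers}}u_x^2 .$$

Weighting the terms of $\beta$ by $a_V$ and $a_F$ and expanding the squares gives

$$\beta(u)\approx|u|_*^2-|Au|^2. \tag{15}$$

With respect to $|\cdot|_*$ and the Euclidean norm on substructure values, $(A^*c)_x$ is the mean of $c$ over the cubes containing $x$.

Put $p=n-1$ and index the floating cubes by $j\in\{1,\dots,p-1\}^3$. Use the normalized orthogonal basis

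$$c^\xi_j\propto\prod_{k=1}^3\sin(j_k\xi_k),\qquad\xi_k\in\{\pi/p,\dots,(p-1)\pi/p\},$$

and write $t_k=\cos(\xi_k/2)\gtrsim1/n$. In one dimension, the form $\sum_j(c_j+c_{j+1})^2/4$ with $c_0=c_p=0$ has the eigenvalues $\cos^2(\xi/2)$. Hence $AA^*$ is diagonal in this basis, with the eigenvalues

$$\sigma^2=8a_V\,t_1^2t_2^2t_3^2+2a_F|t|^2\le1 .$$

Let $\hat m_\xi$ be the coefficients of $m$. The form $q(m)$ is bounded above by $C\sum_Fm_F^2$. It is bounded below by a constant times the sum of the squared differences of $m$ over the pairs of cubes that share exactly an edge. Both forms are diagonal in the sine basis, which gives

$$\sum_\xi e(\xi)\,\hat m_\xi^2\lesssim q(m)\lesssim\sum_\xi|t|^2\hat m_\xi^2,\qquad e(\xi)=\sum_{k<l}(1-\cos\xi_k\cos\xi_l). \tag{16}$$

Define

$$\phi(\xi)=\min_{u\in\mathbb R}\big(u^2+\tau|t|^2(1+\sigma u)^2\big)\approx\min\{\tau|t|^2,\ \sigma^{-2}\}.$$

By (15), (16), and the singular value decomposition, $\omega\lesssim1+\max_\xi\phi(\xi)$. If all $\xi_k\ge\pi/2$, then $\sigma^2\le1/2$ and $e(\xi)\gtrsim|t|^2$. For such $\xi$, taking $c=c^\xi$ in (7) and keeping only the $\xi$-components of (15) and (16) gives $\omega\gtrsim\phi(\xi)$. The values of $t_k$ with $\xi_k\ge\pi/2$ approximate every number in $[1/n,1]$ within a fixed factor.

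In case (a), $\sigma=t_1t_2t_3\gtrsim|t|/n^2$, so

$$\phi(\xi)\lesssim\min\{\tau|t|^2,\ n^4|t|^{-2}\}\lesssim\min\{\tau,\ n^2\tau^{1/2},\ n^6\}.$$

This order is attained with $t_1=t_2\approx1/n$ and $t_3$ comparable to the point of $[1/n,1]$ nearest to $n\tau^{-1/4}$.

In case (b), $\sigma\approx|t|$, so $\phi(\xi)\lesssim\min\{\tau^{1/2},n^2\}$. This order is attained with $t_1=t_2=t_3\approx\max\{\tau^{-1/4},1/n\}$. The bounds on $\kappa_m$ follow from Theorem 3. ∎

## References

[1] R. A. BRUALDI AND B. L. SHADER, *Matrices of Sign-Solvable Linear Systems*, Cambridge University Press, 1995.

[2] C. R. DOHRMANN, *A preconditioner for substructuring based on constrained energy minimization*, SIAM J. Sci. Comput., 25 (2003), pp. 246–258.

[3] C. R. DOHRMANN, K. H. PIERSON, AND O. B. WIDLUND, *Vertex-based preconditioners for the coarse problems of BDDC*, SIAM J. Sci. Comput., 41 (2019), pp. A3021–A3044.

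[4] A. KLAWONN AND O. RHEINBACH, *Deflation, projector preconditioning, and balancing in iterative substructuring methods: Connections and new results*, SIAM J. Sci. Comput., 34 (2012), pp. A459–A484.

[5] A. KLAWONN, O. B. WIDLUND, AND M. DRYJA, *Dual-primal FETI methods for three-dimensional elliptic problems with heterogeneous coefficients*, SIAM J. Numer. Anal., 40 (2002), pp. 159–179.

[6] V. KLEE, R. LADNER, AND R. MANBER, *Signsolvability revisited*, Linear Algebra Appl., 59 (1984), pp. 131–157.

[7] P. LE TALLEC, J. MANDEL, AND M. VIDRASCU, *A Neumann-Neumann domain decomposition algorithm for solving plate and shell problems*, SIAM J. Numer. Anal., 35 (1998), pp. 836–867.

[8] R. LYONS AND Y. PERES, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[9] J. MANDEL, *Balancing domain decomposition*, Comm. Numer. Meth. Engrg., 9 (1993), pp. 233–241.

[10] J. MANDEL AND M. BREZINA, *Balancing domain decomposition for problems with large jumps in coefficients*, Math. Comp., 65 (1996), pp. 1387–1401.

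[11] J. MANDEL AND C. R. DOHRMANN, *Convergence of a balancing domain decomposition by constraints and energy minimization*, Numer. Linear Algebra Appl., 10 (2003), pp. 639–659.

[12] J. MANDEL, C. R. DOHRMANN, AND R. TEZAUR, *An algebraic theory for primal and dual substructuring methods by constraints*, Appl. Numer. Math., 54 (2005), pp. 167–193.

[13] J. ŠÍSTEK, M. ČERTÍKOVÁ, P. BURDA, AND J. NOVOTNÝ, *Face-based selection of corners in 3D substructuring*, Math. Comput. Simulation, 82 (2012), pp. 1799–1811.

[14] A. TOSELLI AND O. B. WIDLUND, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.
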